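# Local maximum likelihood: A short proof of asymptotic normality for tight solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumbhakar, Park, Simar and Tsionas (2007) obtained the limit distribution of local polynomial likelihood estimators without assuming concavity. This paper gives a short proof of their theorem from a subset of their conditions (i.i.d. data, a correctly specified smooth model, a compactly supported kernel). One uniform approximation yields the rate, the bias and the linear representation, with no preliminary proof of consistency. The result holds for every solution of the likelihood equations whose rescaled coefficients are bounded in probability. The original proof uses this boundedness tacitly. We show that such solutions exist, and that the statement can fail for the unrestricted maximizer. The argument also covers multivariate local linear fits, for a centered kernel and under an explicit bandwidth condition.

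*JEL classification:* C13; C14

*Keywords:* Local maximum likelihood; Local polynomial; Asymptotic normality; Stochastic frontier

## 1. Introduction

Efficiency scores derived from a stochastic frontier depend on the form chosen for the frontier and for the error variances. Kumbhakar, Park, Simar and Tsionas (2007), hereafter KPST, relaxed these choices by letting all the parameters of the model of Aigner et al. (1977) vary with the inputs. They estimate the resulting functions by local likelihood (Tibshirani and Hastie, 1987). Their main result, Theorem 2.1, gives the normal limit of the estimator in a general multiparameter model.

For concave criteria, results of this kind go back to Fan et al. (1995). Aerts and Claeskens (1997) study multiparameter likelihoods. KPST replace concavity by uniqueness of the root of the limiting likelihood equation. Their proof first establishes consistency and then expands the score. It needs three uniform approximations, a truncation argument, an exponential inequality, and separate expansions for the mean and the variance of the score. Park et al. (2008, 2015) adapt the theory to truncated regression and to discrete regressors, and Muia (2026) uses entropy bounds to obtain results uniform in the covariate for copula models.

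The closest and most economical argument we know is that of Kristensen and Lee (2019), for time-varying parameters. They center the score at the true parameter curve, and we borrow this device. They still proceed in stages: a uniform law for the criterion gives consistency, a second one handles the Hessian, and a further Taylor expansion gives the bias. Fixed point arguments (Yuan and Jennrich, 1998; Kuchibhotla, 2018) dispense with the first stage. However, they describe only the root lying in a small ball around the truth.

We merge these stages into one. The score at any candidate polynomial equals the score at the true curve minus an averaged Hessian times the gap between the two. This identity is exact, and the gap contains both the estimation error and the smoothing bias. It is therefore enough to approximate the averaged Hessian, over a ball of arbitrary fixed radius and with no rate. Chebyshev's inequality, Scheffé's lemma and a finite net do this. The only other limit theorem used is Lyapunov's. Condition (A2) of KPST and the continuity of the information matrix are not needed.

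The ingredients are classical, and the contribution lies in their arrangement. The finite net comes from Wald (1949) and Jennrich (1969). Reading a rate from a linear lower bound on the limiting score is an idea of Huber (1967) and Pakes and Pollard (1989). Equivalent kernels are described in Fan and Gijbels (1996).

One point in the original statement has to be made precise. KPST deduce consistency from convergence on compact sets, which presupposes that the rescaled estimator is bounded in probability. We state this requirement explicitly and show that it can always be met under their conditions. We also show that without it their theorem is false in general.

Section 2 states the theorems. Section 3 discusses the choice of the solution, and Section 4 concludes. The conditions and the proofs of the general results are collected in Section 5.

## 2. Main results

### 2.1. The model

The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. copies of $(X,Y)$. The covariate $X\in\mathbb R^d$ has density $p$, and given $X=x$ the response has density $g(\cdot,\theta(x))$. Here $\{g(\cdot,t):t\in\mathbb R^k\}$ is a known family of densities, positive on a common set, and the function $\theta$ is unknown.

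Put $q=\log g$, and write $q_1(y,t)$ and $q_2(y,t)$ for its gradient and Hessian in $t$. Define

$$\rho(x)=-\mathrm E[q_2(Y,\theta(x))\mid X=x],\qquad v(x)=\mathrm E[q_1(Y,\theta(x))\,q_1(Y,\theta(x))^{\mathrm T}\mid X=x].$$

From now on $x$ is a fixed point interior to the support of $p$, and $|\cdot|$ is the Euclidean norm of a vector or a matrix.

### 2.2. Univariate case

Take $d=1$, a kernel $K$ and a bandwidth $h$. The local log-likelihood of order $m\ge0$ is

$$L_n(\theta_0,\dots,\theta_m)=\frac1h\sum_{i=1}^n q\Big(Y_i,\sum_{j=0}^m\theta_j(X_i-x)^j\Big)K\Big(\frac{X_i-x}{h}\Big).$$

We call an estimator $(\hat\theta_0,\dots,\hat\theta_m)$ a *tight solution* if it is a stationary point of $L_n$ with probability tending to one, and $h^j\hat\theta_j=O_p(1)$ for $j=0,\dots,m$. No consistency is assumed. The estimator of $\theta(x)$ is $\hat\theta(x)=\hat\theta_0$.

With $z(u)=(1,u,\dots,u^m)^{\mathrm T}$ and $e_0=(1,0,\dots,0)^{\mathrm T}$, let

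$$N=\int zz^{\mathrm T}K\,\mathrm du,\qquad S=\int zz^{\mathrm T}K^2\,\mathrm du,\qquad \gamma=\int u^{m+1}zK\,\mathrm du .$$

**Theorem 2.1.** *Assume (A1) and (A3)–(A9) of Section 5.1. Then every tight solution satisfies*

$$\sqrt{nh}\;\Sigma^{-1/2}\Big(\hat\theta(x)-\theta(x)-\frac{h^{m+1}}{(m+1)!}\,(e_0^{\mathrm T}N^{-1}\gamma)\,\theta^{(m+1)}(x)\Big)\xrightarrow{\ d\ }\mathcal N(0,I_k),$$

*where* $\Sigma=(e_0^{\mathrm T}N^{-1}SN^{-1}e_0)\,\rho(x)^{-1}v(x)\rho(x)^{-1}/p(x)$.

### 2.3. Multivariate case

For general $d$ and a symmetric positive definite bandwidth matrix $H$, the local linear criterion is

$$L_n(\theta_0,\Theta_1)=\frac1{\det H}\sum_{i=1}^n q\big(Y_i,\theta_0+\Theta_1(X_i-x)\big)\,K\big(H^{-1}(X_i-x)\big).$$

Tightness now refers to $(\hat\theta_0,\hat\Theta_1H)$. Let $B_H(x)$ be the vector whose $j$th entry is $\mathrm{tr}(\theta_j''(x)H^2)$, where $\theta_j''$ is the Hessian of the $j$th component of $\theta$.

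**Theorem 2.2.** *Assume (A1), (A3)–(A7), (A8′) and (A9′) of Section 5.1. Suppose that $\int K=1$, $\int uK=0$ and $\int uu^{\mathrm T}K=\mu_2I_d$. Then every tight solution satisfies*

$$(n\det H)^{1/2}\Big(\hat\theta(x)-\theta(x)-\tfrac12\mu_2B_H(x)\Big)\xrightarrow{\ d\ }\mathcal N\Big(0,\ \frac{\int K^2}{p(x)}\,\rho(x)^{-1}v(x)\rho(x)^{-1}\Big).$$

KPST state this result without proof, and our hypotheses differ from theirs in two places. We list $\int uK=0$, on which the constants depend. They write the bandwidth restriction as $n|H|^5<C$, and they use $|\cdot|$ for both the determinant and the norm. Read with the norm, their restriction implies the upper bound in (A9′). For $d>1$ we make no claim under the other reading.

## 3. Choice of the solution

### 3.1. Maximization over a compact set

**Proposition 3.1.** *Assume the conditions of Theorem 2.1. Let $\mathcal B$ be any compact set having $(\theta(x),0,\dots,0)$ in its interior. Then any maximizer of $L_n$ subject to $(\theta_0,h\theta_1,\dots,h^m\theta_m)\in\mathcal B$ is a tight solution.*

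So tight solutions exist, and Theorem 2.1 covers the maximizer over an arbitrarily large fixed ball. The proof in KPST refers to "the solution" of the likelihood equation. If that equation does have a single solution with probability tending to one, it coincides with the one in Proposition 3.1, and the theorem needs no qualification. The theorem also covers the unrestricted maximizer whenever its rescaled coefficients are bounded in probability.

### 3.2. An example

The regularity conditions do not force the unrestricted maximizer to be bounded. The following example, which plays no part in the proofs, is in the spirit of Ferguson (1982) and Le Cam (1990).

Take $k=1$, $m=0$, $x=0$, $\theta\equiv0$ and $h=n^{-1/3}$. Let $p$ and $K$ both be the uniform density on $[-1,1]$. For $0\le y\le2\pi$ put

$$g(y,t)=\frac1{2\pi}\,\mathrm{Re}\,\frac1{1-\zeta}=\frac1{4\pi}\Big(1+\frac{1-|\zeta|^2}{|1-\zeta|^2}\Big),\qquad \zeta=\tanh(t)\,e^{\mathrm i(y-\tau(t))},$$

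where $\tau(t)=(1+t^2)^{-1/4}$. The geometric series shows that $g(\cdot,t)$ is a density. The response $Y$ is uniform, and $q$ is smooth in $(y,t)$, so the envelopes in (A3) and (A4) can be taken constant.

With $r=\tanh t$ and $w=y-\tau(t)$ we have $2\pi g=(1-r\cos w)/|1-re^{\mathrm iw}|^2$. Over a period, $\log|1-re^{\mathrm iw}|$ averages to $0$ and $\log(1-r\cos w)$ averages to $\log\{(1+\sqrt{1-r^2})/2\}$. Hence

$$\mathrm E\,q(Y,t)=\log(1+\operatorname{sech}t)-\log4\pi,\qquad \mathrm E\,q_1(Y,t)=-\frac{\tanh t}{1+\cosh t}.$$

This gives (A1) and $\rho=1/2$. Since $q_1(y,0)=\cos(y-1)$, also $v=1/2$. The remaining conditions among (A1)–(A9) are immediate.

Let $M$ be the number of observations with $|X_i|\le h$, so that $M\to\infty$ in probability. Maximizing $L_n$ amounts to maximizing $\ell(t)=\sum\log\{4\pi g(Y_i,t)\}$, summed over these observations. Each term is positive and, almost surely, tends to zero as $|t|\to\infty$. So the maximum is attained. On any fixed interval $[-C,C]$, $\ell$ is at most a constant times $M$.

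Let $Y_*$ be the smallest of the $M$ responses, so that $MY_*=O_p(1)$. With probability tending to one $Y_*<1$, and then $t_*=(Y_*^{-4}-1)^{1/2}$ solves $\tau(t_*)=Y_*$. Keeping only the term of $Y_*$ gives

$$\ell(t_*)\ge\log\frac{2}{1-\tanh t_*}\ge2t_* .$$

Since $t_*/M\to\infty$ in probability, the unrestricted maximizer satisfies $|\hat\theta(0)|\to\infty$ in probability. Thus some restriction on the solution is unavoidable in Theorem 2.1.

## 4. Conclusions

For tight solutions, the limit theorem of KPST follows from one exact identity and one uniform approximation. Whether the unrestricted maximizer is tight depends on the likelihood far from the true parameter, and has to be examined model by model. We have not addressed kernels with unbounded support, which the original theorem also excludes.

## 5. Regularity conditions and proofs

### 5.1. Regularity conditions

For a $k\times(m+1)$ matrix $a$, define

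$$Q(a)=p(x)\int \mathrm E\big[q_1(Y,\theta(x)+az(u))\mid X=x\big]\,z(u)^{\mathrm T}K(u)\,\mathrm du .$$

This is the function $Q$ of KPST with its entries arranged as a matrix. We keep their numbering of the conditions.

- **(A1)** $Q(a)=0$ if and only if $a=0$.
- **(A3)** On each compact set of values of $t$, $|q_1(y,t)|\le U_1(y)$, where for some $\delta>0$ the moment $\mathrm E[U_1(Y)^{2+\delta}\mid X=x']$ is bounded for $x'$ near $x$.
- **(A4)** $q_2(y,\cdot)$ is continuous. On each compact set of values of $t$, $|q_2(y,t)|\le U_2(y)$, where $\mathrm E[U_2(Y)^2\mid X=x']$ is bounded for $x'$ near $x$.
- **(A5)** $p(x)>0$, and $\rho(x)$ and $v(x)$ are positive definite.
- **(A6)** $p$ and $v$ are continuous at $x$.
- **(A7)** $K$ is bounded, nonnegative, and zero outside $[-1,1]^d$.
- **(A8)** $\theta$ is $m+1$ times continuously differentiable at $x$.
- **(A9)** $h\to0$, $nh\to\infty$ and $nh^{2m+3}=O(1)$.

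KPST also ask that $\rho$ be continuous at $x$. Their (A2) asks that $\mathrm E[q_1(Y,\theta(x')+t)\mid X=x']$ be continuous at $x'=x$, uniformly over bounded $t$. We use neither. By (A1), $K$ is not almost everywhere zero, so $N$ and $S$ are positive definite.

For Theorem 2.2, take $z(u)=(1,u^{\mathrm T})^{\mathrm T}$ in the definition of $Q$, and replace the last two conditions by:

- **(A8′)** $\theta$ is twice continuously differentiable at $x$.
- **(A9′)** $H\to0$, $n\det H\to\infty$ and $n\det(H)\,|H|^4=O(1)$.

### 5.2. Proof of Theorem 2.1

Put $\varepsilon_n=(nh)^{-1/2}$, $u_i=(X_i-x)/h$ and $\theta_h(u)=\theta(x+hu)$. Let $\tilde\theta(u)$ be the Taylor polynomial of $\theta_h$ of degree $m$ at $0$, and let $R=\theta_h-\tilde\theta$. By (A8) and (A9), uniformly for $|u|\le1$,

$$R(u)=\frac{h^{m+1}u^{m+1}}{(m+1)!}\,\theta^{(m+1)}(x)+o(\varepsilon_n)=O(\varepsilon_n).\tag{5.1}$$

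For a function $f(u,y)$, write

$$P_nf=\frac1{nh}\sum_{i=1}^nK(u_i)f(u_i,Y_i),\qquad Pf=\int f\pi_0,$$

where $\pi_h(u,y)=K(u)\,p(x+hu)\,g(y,\theta_h(u))$ for $h\ge0$. A change of variable gives

$$\mathrm EP_nf=\int f\pi_h,\qquad \mathrm E|P_nf-\mathrm EP_nf|^2\le\varepsilon_n^2\int K|f|^2\pi_h .\tag{5.2}$$

Every candidate polynomial has the form $\tilde\theta+az$. The gradient of $L_n/n$ with respect to $a$ is

$$Q_n(a)=P_n[q_1(y,\tilde\theta+az)z^{\mathrm T}].$$

A tight solution corresponds to a matrix $\hat a=O_p(1)$ with $Q_n(\hat a)=0$ with probability tending to one, and $\hat\theta(x)-\theta(x)=\hat ae_0$.

Let $\xi_n=P_n[q_1(y,\theta_h)z^{\mathrm T}]$ be the score at the true curve. For $x'$ near $x$, Jensen's inequality shows that $t\mapsto\mathrm E[q(Y,t)-q(Y,\theta(x'))\mid X=x']$ is largest at $t=\theta(x')$. By (A3) we may differentiate under the expectation, so $q_1(Y,\theta(x'))$ has conditional mean zero. Hence $\xi_n=O_p(\varepsilon_n)$ by (5.2) and (A3).

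**Step 1: the identity.** Define the averaged Hessians

$$J_{n,a}=-\int_0^1q_2\big(y,\theta_h+\lambda(az-R)\big)\,\mathrm d\lambda,\qquad J_a=-\int_0^1q_2\big(y,\theta(x)+\lambda az\big)\,\mathrm d\lambda .$$

Since $\tilde\theta+az=\theta_h+(az-R)$ and $Q(0)=0$, the fundamental theorem of calculus gives

$$Q_n(a)=\xi_n-P_n[J_{n,a}(az-R)z^{\mathrm T}],\qquad Q(a)=-P[J_a\,azz^{\mathrm T}].\tag{5.3}$$

We need one approximation, which is proved after Step 3. For every $C$ and every uniformly bounded sequence of nonrandom scalar functions $w_n(u)$,

$$\sup_{|a|\le C}\big|P_n[w_nJ_{n,a}]-P[w_nJ_a]\big|=o_p(1).\tag{5.4}$$

Each entry of $(az-R)z^{\mathrm T}$ is a linear combination of the bounded functions $z_jz_l$ and $z_jR_l/\varepsilon_n$, with coefficients at most $|a|+\varepsilon_n$ in absolute value. So (5.3) and (5.4) give, uniformly for $|a|\le C$,

$$Q_n(a)=\xi_n+Q(a)+P[J_aRz^{\mathrm T}]+(|a|+\varepsilon_n)\,o_p(1).\tag{5.5}$$

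**Step 2: the rate.** By (A4) and dominated convergence, $a\mapsto J_a$ is continuous in $L^1(P)$. Also $J_0=-q_2(y,\theta(x))$ has mean $\rho(x)$ under $g(\cdot,\theta(x))$. Therefore $Q$ is continuous and, as $a\to0$,

$$Q(a)=-p(x)\rho(x)\,aN+o(|a|).\tag{5.6}$$

The linear map in (5.6) is invertible, and $Q$ has no zero other than $0$. By compactness there is $c=c(C)>0$ such that $|Q(a)|\ge c|a|$ for all $|a|\le C$.

The first and third terms on the right of (5.5) are $O_p(\varepsilon_n)$. So on the event $\{|\hat a|\le C,\ Q_n(\hat a)=0\}$,

$$\{c-o_p(1)\}\,|\hat a|\le O_p(\varepsilon_n).$$

For large $C$ and $n$ this event has probability as close to one as we wish. Hence $\hat a=O_p(\varepsilon_n)$.

**Step 3: the limit.** Insert $\hat a$ in (5.5), and use (5.6) and $P|J_a-J_0|\to0$ as $a\to0$. This gives

$$p(x)\rho(x)\,\hat aN=\xi_n+p(x)\rho(x)\int Rz^{\mathrm T}K\,\mathrm du+o_p(\varepsilon_n).$$

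Multiply on the right by $N^{-1}e_0$, and let $K^*(u)=e_0^{\mathrm T}N^{-1}z(u)K(u)$ be the equivalent kernel. Then

$$\hat\theta(x)-\theta(x)=\int RK^*\,\mathrm du+\varepsilon_n\{p(x)\rho(x)\}^{-1}T_n+o_p(\varepsilon_n),\tag{5.7}$$

where $T_n=\varepsilon_n\sum_{i=1}^nK^*(u_i)\,q_1(Y_i,\theta(X_i))$.

By (5.1) and $\int u^{m+1}K^*=e_0^{\mathrm T}N^{-1}\gamma$, the integral in (5.7) is the stated bias up to $o(\varepsilon_n)$. The summands of $T_n$ are i.i.d. and centered. By (A6),

$$\operatorname{Var}T_n=\int K^*(u)^2\,v(x+hu)\,p(x+hu)\,\mathrm du\ \longrightarrow\ (e_0^{\mathrm T}N^{-1}SN^{-1}e_0)\,p(x)v(x).$$

By (A3), their absolute moments of order $2+\delta$ add up to $O(nh\,\varepsilon_n^{2+\delta})=O(\varepsilon_n^\delta)$, which tends to zero. Lyapunov's central limit theorem and (5.7) give the theorem. □

**Proof of (5.4).** We may assume $|w_n|\le1$. Let $\bar z$ be the maximum of $|z|$ on $[-1,1]^d$, and let $\mathcal D$ be the closed ball of radius $1+C\bar z$ around $\theta(x)$. For large $n$, $\mathcal D$ contains all the arguments of $q_2$ in $J_{n,a}$ and $J_a$ with $|a|\le C$. Take $U_2$ from (A4) for this set. Then $\int U_2^2\pi_h$ is bounded for small $h\ge0$.

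As $h\to0$, we have $\pi_h\to\pi_0$ pointwise and $\int\pi_h\to\int\pi_0$. These functions are nonnegative, so $\int|\pi_h-\pi_0|\to0$ by the lemma of Scheffé (1947). For any nonrandom $f_n$ with $|f_n|\le2U_2$, (5.2) and the Cauchy–Schwarz inequality now give

$$\mathrm E|(P_n-P)f_n|\le O(\varepsilon_n)+2\Big\{\int U_2^2(\pi_h+\pi_0)\int|\pi_h-\pi_0|\Big\}^{1/2}\longrightarrow0.\tag{5.8}$$

For $\eta>0$ let

$$\omega_\eta(y)=\sup\{|q_2(y,s)-q_2(y,t)|:s,t\in\mathcal D,\ |s-t|\le\eta\}\le2U_2(y).$$

Choose a finite subset $F$ of the ball $\{|a|\le C\}$ such that each $a$ in the ball lies within $\eta/(2\bar z)$ of some $a'\in F$. For large $n$ we have $|\theta_h-\theta(x)|+|R|\le\eta/2$ on the support of $K$. Then both $J_{n,a}$ and $J_a$ are within $\omega_\eta$ of $J_{a'}$. The supremum in (5.4) is therefore at most

$$\max_{a'\in F}\big|(P_n-P)[w_nJ_{a'}]\big|+P_n\omega_\eta+P\omega_\eta=2P\omega_\eta+o_p(1),$$

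where the equality follows from (5.8). Finally, $P\omega_\eta\to0$ as $\eta\to0$, by uniform continuity of $q_2(y,\cdot)$ on $\mathcal D$ and dominated convergence. □

### 5.3. Proof of Theorem 2.2

In Section 5.2 take $z(u)=(1,u^{\mathrm T})^{\mathrm T}$, $u_i=H^{-1}(X_i-x)$ and $m=1$. Replace $hu$ by $Hu$ and $nh$ by $n\det H$. By (A8′) and (A9′), formula (5.1) becomes

$$R_j(u)=\tfrac12u^{\mathrm T}H\theta_j''(x)Hu+o(\varepsilon_n)=O(\varepsilon_n).$$

No other part of the argument depends on the dimension. Here $N=\operatorname{diag}(1,\mu_2I_d)$, so $K^*=K$ and $\int RK^*=\frac12\mu_2B_H(x)+o(\varepsilon_n)$. The result follows from (5.7). □

### 5.4. Proof of Proposition 3.1

Only stationarity needs proof. Let

$$G_n(a)=P_n[q(y,\tilde\theta+az)-q(y,\tilde\theta)],\qquad G(a)=P[q(y,\theta(x)+az)-q(y,\theta(x))].$$

These functions vanish at $0$ and have gradients $Q_n$ and $Q$. By (5.5), $Q_n-Q\to0$ in probability uniformly on balls, and so the same holds for $G_n-G$.

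Jensen's inequality gives $G\le0$. A zero of $G$ is thus a maximizer, hence a zero of $Q$. By (A1), $G(a)<0$ for $a\ne0$.

The coefficient matrix $b_n$ of $\tilde\theta$ tends to $b_*=(\theta(x),0,\dots,0)$, an interior point of $\mathcal B$. Consequently

$$\max_{b\in\partial\mathcal B}G_n(b-b_n)\xrightarrow{\ p\ }\max_{b\in\partial\mathcal B}G(b-b_*)<0 .$$

For large $n$ the point $b=b_n$ lies in $\mathcal B$ and gives the value $0$. So with probability tending to one, every maximizer over $\mathcal B$ is interior and therefore stationary. □
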